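# Adaptive Multi-layered Network Exploration: From Constant-Factor Planning to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layered network exploration (MuLaNE), $m$ random walkers share a budget of $B$ steps and try to visit distinct nodes of large total weight. Existing algorithms divide the budget before the walks begin, which can lose a factor of $m$. We study the adaptive problem left open by Liu et al. (2021), in which a policy chooses starting distributions and pauses and resumes walkers according to what it has seen. For the offline setting, we give a polynomial-time $1/11$-approximation of the best adaptive policy. When each layer may take only a small share of the budget, the ratio improves to $1-1/e-\epsilon$, which is optimal, and to $1-\epsilon$ for non-overlapping layers. These results hold for all monotone submodular rewards and for arbitrary, possibly non-Markovian, explorers given by a simulator. For the online setting, where the networks and node weights are unknown, we obtain $\tilde O(\sqrt T)$ approximation regret against the best adaptive policy.

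## 1 Introduction

A crawler that explores several networks learns as it goes. One walk may be trapped in a region it has already seen, while another has just entered a large new community. The remaining budget should then move from the first walk to the second, and it may later have to move back.

Liu et al. (2021) introduced MuLaNE to model such exploration. Each layer has its own random walker, and the reward is the total weight of the distinct nodes visited. Their algorithms fix the length of every walk in advance. They close with two questions: how to use feedback during the exploration, and how to choose the starting distributions together with the allocation. This paper answers both.

Three features make the adaptive problem difficult. First, a step can raise the value of later steps, so the reward is not adaptive submodular. Second, the value of a step depends on the whole set of visited nodes, so even one layer has exponentially many states. Third, a reward may lie almost $B$ steps deep in one layer, so a few steps spent elsewhere can make it unreachable.

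For the offline setting, we label each step by the number of steps that other layers may take before it. The labels yield a relaxation in which layers are planned separately, and running the smallest label first turns these plans into a feasible policy. We then show that a plan needs only $O(\log B)$ binary decisions. A multilevel Monte Carlo recursion makes these decisions in polynomial time, however many states there are.

For the online setting, we add an exploration bonus to the reward. The sum is still submodular, so the offline algorithm serves as the oracle.

Our contributions are as follows.

1. We give, to our knowledge, the first constant-factor approximation for adaptive MuLaNE. It applies more generally to finite-horizon bandits with preemption and a submodular reward on the visited states. It never exceeds the budget, and its number of simulator calls does not depend on the size of the state space.
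2. We obtain the optimal ratio $1-1/e-\epsilon$ when the layer constraints are small. With fixed starting distributions, we obtain this ratio on every instance using fewer than $2B$ steps.
3. We give an efficient learning algorithm that competes with adaptive policies.

The results are theoretical. The running times are polynomials of large degree, and we do not claim that $1/11$ is optimal.

### 1.1 Related Work

Chen et al. (2018) solve adaptive exploration of disjoint communities, which corresponds to non-overlapping complete graphs. Liu et al. (2022) improve the regret bound for MuLaNE, with fixed allocations as the benchmark. The guarantees of Golovin and Krause (2011) need adaptive submodularity. Those of Asadpour and Nazerzadeh (2016) concern items that are revealed in one step.

For explicitly listed Markov chains with additive rewards, Gupta et al. (2011) give a $1/48$-approximation and Ma (2018) gives $4/27$. Guha (2026) shows that the analysis of Ma's rounding is tight. These algorithms solve linear programs with variables for every state, which are exponentially large for a coverage reward. Fukunaga et al. (2019) and Yang et al. (2022) allow submodular rewards, the latter with ratio $(1-e^{-1/2})/2$. Their items have explicitly listed outcomes and cannot be interrupted. The ratios of Ma and of Yang et al. are better than $1/11$ in their own settings, but neither setting contains adaptive MuLaNE. If a policy may also steer the walk, Prajapat et al. (2024) rule out constant factors under a standard complexity assumption.

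We use several known ideas. Our relaxation and rounding build on the time-indexed programs of Gupta et al. and on Ma's random activation with priorities. We use continuous greedy (Calinescu et al., 2011), an analysis in the style of contention resolution (Chekuri et al., 2014), and the index of Gittins (1979). Lemma 2 is a form of multilevel Monte Carlo (Giles, 2008), which Beck et al. (2023) apply to Bellman equations. We prove the version we need, since sparse sampling (Kearns et al., 2002) would give only quasi-polynomial time. Goldberg and Chen (2018) give a different simulation method for history-dependent stopping.

Section 2 defines the problem and Section 3 develops the relaxation. Sections 4 and 5 present the offline and online algorithms, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Problem Settings

**Basic Notations.** Let $[m]=\{1,\dots,m\}$ and let $\mathcal V$ be a finite set of nodes. For a set function $f$, write $f(S\mid Z)=f(S\cup Z)-f(Z)$. We assume that $f(\emptyset)=0$ and that $f$ is monotone and submodular. Thus $f(S\mid Z)$ is nonnegative and non-increasing in $Z$.

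**Exploration Rule.** The total budget is $B\ge2$. Layer $i$ has a constraint $c_i\in[B]$ and a finite list $\mathcal O_i$ of starting distributions, which we call *options*. Under each option, the layer generates a random sequence of nodes $X_{i,1},\dots,X_{i,c_i}$. Different sequences are independent. In MuLaNE each sequence is a random walk on a weighted digraph, but our offline results allow any law.

We pad each sequence to length $B$ by repeating its last node. Let $\Phi(i,k)=\{X_{i,1},\dots,X_{i,k}\}$, with the option left implicit.

A *policy* repeatedly selects a layer and observes its next node. It chooses the option of a layer when it first selects that layer. It takes at most $B$ steps in total and at most $c_i$ steps in layer $i$.

**Reward Function.** The reward $r(\pi)$ of a policy $\pi$ is the expected value of $f$ on the visited nodes. In MuLaNE, $f(S)=\sum_{u\in S}\sigma_u$ for node weights $\sigma_u\ge0$. An instance is *non-overlapping* if the layers have disjoint node sets $\mathcal V_i$ and $f(S)=\sum_i f(S\cap\mathcal V_i)$.

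**Problem Formulation.**

**Definition 1.** The *adaptive exploration problem* is to maximize $r(\pi)$ over all policies. Its optimal value is denoted by $\mathrm{OPT}$.

Fixed allocations do not approximate this value within any constant.

**Proposition 1.** *We have $\mathrm{OPT}\le m\max_{i,o}\mathbb E f(\Phi(i,B))$. The ratio of $\mathrm{OPT}$ to the best fixed allocation can be arbitrarily close to $m$, even for non-overlapping random walks with stationary starting distributions.*

**Offline Setting.** We consider two input models.

- *Simulator model.* We have $f(S)\le1$ whenever $|S|\le B$. We can evaluate $f$, and we can sample the continuation of any prefix of any sequence.
- *Known networks.* We are given a MuLaNE instance explicitly. We scale its weights so that $\max_{i,o}\mathbb Ef(\Phi(i,B))=1/m$. Then $1/m\le\mathrm{OPT}\le1$.

In both models $\mathrm{OPT}\le1$. Also, for any prefix $h$, the conditional gain
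$$\mathbb E[f(\Phi(i,k)\mid Z)\mid h]\tag{1}$$
can be estimated with root mean square error $\zeta$ in time polynomial in the input and $1/\zeta$. In the simulator model we average samples. For known networks we compute (1) exactly from hitting probabilities, as in Liu et al. (2021).

An *$\alpha$-approximation* is an algorithm that, for any $\eta\in(0,1)$, earns at least $\alpha\,\mathrm{OPT}-\eta$ in expectation. Its running time must be polynomial in $B$, $\sum_i|\mathcal O_i|$, $1/\eta$ and, for known networks, the input size. For known networks, the term $\eta$ is a relative error of at most $m\eta$.

**Online Setting.** We explore the same MuLaNE instance for $T$ rounds, restarting the walkers in each round. We know $\mathcal V$, the budgets and the number of options of each layer. We do not know the transition matrices, the starting distributions or the weights $\sigma_u\in[0,1]$. We observe the trajectories and the weights of visited nodes. If $\pi_t$ is the policy in round $t$, the $\alpha$-approximation regret is
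$$Reg_\alpha(T)=\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T r(\pi_t).$$

## 3 Relaxed Labeling Model

A *plan* for layer $i$ chooses an option and labels $0\le w_1\le\dots\le w_B\le B$. The integer $w_k$ may depend only on $X_{i,1},\dots,X_{i,k-1}$ and on private coins. It represents the number of steps that other layers may take before step $k$.

Step $k$ is *valid* if $k+w_k\le B$. The valid steps form a prefix, and the label $B$ means that the plan has stopped. A plan is *idle* if all its labels equal $B$. Its *outcome* and its *loads* are
$$Y_i=\{X_{i,k}:k+w_k\le B\},\qquad \ell_i(d)=|\{k\le d:w_k<d\}|\quad(d\in[B]).$$

Fix $\epsilon\in(0,1/6]$. Define checkpoints by $a_0=0$ and
$$a_{l+1}=\min\{B,\ a_l+\max(1,\lfloor\epsilon a_l\rfloor)\},$$
ending with $a_L=B$. Then $L=O(\epsilon^{-1}\log B)$ and
$$a_{l+1}-1\le(1+\epsilon)a_l.\tag{2}$$
Block $l$ consists of the steps in $(a_l,a_{l+1}]$. A plan is *coarse* if its labels are checkpoints and are constant on each block. Put
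$$b_d=\min(2d,B),\qquad\theta=(1+\epsilon)^3.$$

**Lemma 1.** *There are coarse plans with outcomes $Y_i^\ast$ and loads $\ell_i^\ast$ such that, for all $d\in[B]$ and all fixed $Z\subseteq\mathcal V$,*
$$\sum_i\mathbb E\,\ell_i^\ast(d)\le(1+\epsilon)^2b_d,\qquad\sum_i\mathbb Ef(Y_i^\ast\mid Z)\ge\mathrm{OPT}-f(Z).$$

### 3.1 Optimizing plans by simulation

A coarse plan makes few decisions, but each decision depends on an entire history. We compute these decisions only when they are needed.

Consider a decision process that ends after at most $D$ actions. In a non-terminal state $s$, each action $x\in\{0,1\}$ incurs $\mathrm{loss}(s,x)$ and leads to a random state $s'$. Suppose that we can sample $s'$ and can estimate losses in the same sense as (1). Define
$$Q(s,x)=\mathrm{loss}(s,x)+\mathbb EV(s'),\qquad V(s)=\min_xQ(s,x),$$
with $V=0$ at terminal states. Assume that $0\le V\le C$, where $C\ge1$.

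> **Algorithm 1: Value$(s,n)$**
> 1. If $s$ is terminal or $n=0$, return $0$.
> 2. For each action $x$ and each $j\in[n]$, draw $16^{n-j}$ independent next states $s'$. Let $A_{x,j}$ be the average of Value$(s',j)-{}$Value$(s',j-1)$, with fresh coins in each call.
> 3. Let $\hat Q_x$ be $\sum_jA_{x,j}$ plus an estimate of $\mathrm{loss}(s,x)$ with root mean square error at most $C2^{-n}$.
> 4. Return $\min_x\hat Q_x$, clipped to $[0,C]$.

**Lemma 2.** *Let $n=4D+\lceil\log_2(CD/\eta)\rceil$. Algorithm 1 runs in time $2^{O(D)}\mathrm{poly}(C/\eta)$ and estimates $V(s)$ with root mean square error at most $\eta$. Choosing the action that minimizes a fresh $\hat Q_x$ in every state gives expected total loss at most $V(s)+\eta$.*

Call $g$ a *gain function* if it is the average of $f(\cdot\mid Z)$ over an explicit list of polynomially many sets $Z$.

**Lemma 3.** *Let $g$ be a gain function and let $\mu\in[0,M]^B$. In time $B^{O(1/\epsilon)}\mathrm{poly}(M,1/\eta)$, we can run a coarse plan that maximizes $\mathbb E[g(Y_i)-\sum_d\mu_d\ell_i(d)]$ among coarse plans up to an additive $\eta$.*

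Here and below, running times omit fixed polynomial factors in the input. Adjusting the prices $\mu$ enforces the load constraints.

**Lemma 4.** *Let $g$ be a gain function. In time $B^{O(1/\epsilon)}\mathrm{poly}(1/\eta)$, we can find plans that satisfy the following with probability at least $1-\eta$:*
$$\sum_i\mathbb E\,\ell_i(d)\le\theta b_d\ \text{ for all }d,\qquad\sum_i\mathbb Eg(Y_i)\ge\sum_i\mathbb Eg(Y_i^\ast)-\eta.$$

## 4 Offline Optimization for Adaptive MuLaNE

We treat overlapping layers first and then improve the ratios for non-overlapping layers. Table 1 lists the results. Each algorithm runs in time $B^{O(1/\epsilon)}\mathrm{poly}(1/\eta)$.

**Table 1.** Guarantees against the best adaptive policy with budget $B$.

| Overlapping? | Assumption | Steps used | Approximation ratio |
|---|---|---|---|
| Yes | None | $\le B$ | $1/11$ |
| Yes | $\max_ic_i\le\epsilon^3B$ | $\le B$ | $1-1/e-O(\epsilon)$ |
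| Yes | One option per layer | $<2B$ | $1-1/e-O(\epsilon)$ |
| No | None | $\le B$ | $1/8-\epsilon$ |
| No | $\max_ic_i\le\epsilon^3B$ | $\le B$ | $1-O(\epsilon)$ |

### 4.1 Overlapping MuLaNE

**Arbitrary layer constraints.** Call a family of independently run plans *$q$-light* if each plan is idle with probability at least $1-q$ and $\sum_i\mathbb E\,\ell_i(d)\le q\theta b_d$ for all $d$. Its *value* is $F=\mathbb Ef(\bigcup_iY_i)$. Continuous greedy, with Lemma 4 as its linear oracle, finds such a family.

**Lemma 5.** *For any $q\in(0,1]$, in time $B^{O(1/\epsilon)}\mathrm{poly}(1/\eta)$ and with probability at least $1-\eta$, we can find $q$-light plans of value at least $(1-e^{-q})\mathrm{OPT}-\eta$.*

Algorithm 2 merges these plans into one policy.

> **Algorithm 2: Smallest Label First (SLF)**
> 1. Call layer $i$ *live* if its next step $k$ is valid and $k\le c_i$.
> 2. While budget remains and some layer is live, advance the live layer whose next label is smallest. Break ties by index.
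> 3. After each step, give the observed node to that layer's plan and obtain its next label.

**Lemma 6.** *On $q$-light plans of value $F$ with $q<1$, SLF earns at least $\big(1-\frac{2\theta q}{1-q}\big)F$. On non-overlapping instances it earns at least $(1-2\theta q)F$.*

**Theorem 1.** *With the plans of Lemma 5 for $q=1/6$ and $\epsilon=1/500$, SLF is a $0.091$-approximation, and hence a $1/11$-approximation, for the adaptive exploration problem.*

**Small layer constraints.** When no layer can use much of the budget, the plans need not be interleaved. The *sequential policy* visits the layers in index order and takes all valid steps $k\le c_i$ of each. It starts a new layer only if at most $(1-\epsilon)B$ steps have been used.

**Theorem 2.** *Suppose that $\max_ic_i\le\epsilon^3B$. With the plans of Lemma 5 for $q=(1-2\epsilon)/\theta$, the sequential policy is a $(1-6\epsilon)(1-1/e)$-approximation. For any fixed $\epsilon$, no constant ratio above $1-1/e$ is possible on these instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

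**Fixed starting distributions.** With one option per layer there is also a greedy algorithm. Suppose that the visited set is $Z$ and that layer $i$ has taken $k_i$ steps. Define the index
$$\nu=\max_i\ \sup_{1\le\tau\le c_i-k_i}\frac{\mathbb Ef(\Phi(i,k_i+\tau)\mid Z)}{\mathbb E\tau}.\tag{3}$$
Here $\tau$ ranges over stopping rules for layer $i$, and expectations are conditional on the history. Set $\nu=0$ if all layers are exhausted.

> **Algorithm 3: Index Greedy, with parameter $K\in[B]$**
>
> While fewer than $K$ steps have been used and some layer is not exhausted:
> 1. Use Algorithm 1 to find a layer and a stopping rule that nearly attain (3), as described in Appendix C.
> 2. Run that layer until the rule stops.

**Theorem 3.** *With one option per layer, Algorithm 3 uses at most $K+\max_ic_i-1$ steps and earns at least $(1-\epsilon)(1-e^{-K/B})\mathrm{OPT}-\eta$.*

**Remark.** Taking $K=B$ gives the third row of Table 1. Taking $K=B+1-\max_ic_i$ respects the budget.

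### 4.2 Non-overlapping MuLaNE

The reward is now additive across layers, so one call to Lemma 4 replaces continuous greedy. Within a layer, the reward still depends on the whole history.

**Theorem 4.** *For every fixed $\epsilon$, non-overlapping instances admit a $(1/8-\epsilon)$-approximation. If $\max_ic_i\le\epsilon^3B$, they admit a $(1-6\epsilon)$-approximation.*

## 5 Online Learning for Adaptive MuLaNE

Let $\mathcal S$ be the set of pairs $(i,u)$, where $u$ is a node or an option of layer $i$. Each step leaves some $s\in\mathcal S$ and draws a node from an unknown distribution $P_s$. Put $\Lambda=|\mathcal V|+\ln(|\mathcal S|BT^2)$.

> **Algorithm 4: UCB-SLF**
>
> In each round:
> 1. Let $T_s$ be the number of earlier steps from $s$, and let $\hat P_s$ be their empirical distribution. Set $\rho_s=\min\{1,\sqrt{\Lambda/T_s}\}$. If $T_s=0$, set $\rho_s=1$ and choose $\hat P_s$ arbitrarily.
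> 2. For a set $E$ of steps, let $\hat f(E)$ be the total weight of the distinct nodes they reach, counting unknown weights as $0$. Let $\rho(E)$ be the sum of $\rho_s$ over these steps. Set
> $$\bar f(E)=\hat f(E)+2B\min\{1,\rho(E)\}.$$
> 3. Apply Theorem 1 to the model $\hat P$ and the reward $\bar f/(3B)$, with $\eta=1/T$.
> 4. Run the resulting policy on the real network.

A step is recorded as a tuple of its layer, position, origin and destination. On this ground set, $\bar f$ is monotone and submodular, and it is at most $3B$ on sets of at most $B$ steps. So the simulator model applies. The model $\hat P$ can continue any prefix, so the policy is defined on every real trajectory.

**Regret Analysis.**

**Theorem 5.** *Algorithm 4 runs in polynomial time and satisfies*
$$Reg_{1/11}(T)\le15\sqrt{\Lambda|\mathcal S|B^3T}+14B^2|\mathcal S|.$$

**Remark.** If $\max_ic_i\le\epsilon^3B$, using Theorem 2 as the oracle gives the same bound with $\alpha=(1-6\epsilon)(1-1/e)$. By Proposition 1, a learner that plays fixed allocations cannot guarantee sublinear regret against this benchmark for any $\alpha>1/m$.

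## 6 Conclusions and Future Work

Feedback can improve multi-layered exploration by a factor equal to the number of layers. We have shown that a constant fraction of the adaptive optimum can be obtained in polynomial time, including the choice of starting distributions. The fraction is optimal for small layer constraints, and the guarantee extends to unknown networks.

The best ratio for arbitrary layer constraints remains open. It would also be interesting to know whether $(1+\epsilon)B$ steps always suffice for the ratio $1-1/e-\epsilon$, and whether the exponent of the running time must grow as $\epsilon$ decreases.

# Supplementary Material

Appendix A proves Proposition 1, and Appendix B analyzes the labeling model. Appendices C and D treat overlapping and non-overlapping layers. Appendix E proves the regret bound.

Running a single layer is a feasible policy. Hence every plan satisfies $\mathbb Ef(Y_i)\le\mathrm{OPT}\le1$, which we use throughout.

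## A Proof of Proposition 1

By subadditivity, the reward of a policy is at most the sum of $f(\Phi(i,B))$ over the layers it starts. An option is chosen before its sequence is observed, so each term has expectation at most $\max_o\mathbb Ef(\Phi(i,B))$.

For the example, let $c_i=B\ge m$. Each layer consists of a directed cycle of $B$ unit-weight nodes and one zero-weight node with a self-loop. With probability $p$ the walker starts uniformly on the cycle, and otherwise it starts on the loop. This distribution is stationary.

A fixed allocation earns at most $pB$. An adaptive policy can try each layer once and stay in the first cycle it finds. This earns at least $(1-(1-p)^m)(B-m+1)$. Let $p\to0$ and then $B\to\infty$. ∎

## B Proofs for the Relaxed Labeling Model

**Proof of Lemma 1.** Run an optimal policy. If it takes step $k$ of layer $i$, let $w_{i,k}$ be the number of steps it has taken in other layers before that step. Then $k+w_{i,k}\le B$. Otherwise let $w_{i,k}=B$.

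These labels are non-decreasing in $k$. The label $w_{i,k}$ is determined by $X_{i,1},\dots,X_{i,k-1}$ and the sequences of the other layers, and the option is determined by those other sequences alone. Since the layers are independent, layer $i$ can treat the other sequences as private coins. So the labels define a plan.

To make this plan coarse, give every step of block $l$ the largest checkpoint not exceeding $w_{i,a_l+1}$. Labels only decrease, so $\bigcup_iY_i^\ast$ contains every node visited by the optimal policy. Therefore
$$\sum_i\mathbb Ef(Y_i^\ast\mid Z)\ge\mathbb Ef\Big(\bigcup_iY_i^\ast\Big)-f(Z)\ge\mathrm{OPT}-f(Z).$$

Now fix $d$ and a realization, and consider the layers with $\ell_i^\ast(d)>0$. The steps counted by $\ell_i^\ast(d)$ form a prefix. Let $u_i$ be the first step of the block that contains the last counted step. By (2),
$$u_i\le d,\qquad\ell_i^\ast(d)\le(1+\epsilon)u_i.$$
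The rounded label of step $u_i$ is less than $d\le B$. Hence the optimal policy takes this step, and (2) gives $w_{i,u_i}\le(1+\epsilon)d$.

Among the steps $(i,u_i)$, let $(j,u_j)$ be the one taken last. Then $\sum_{i\ne j}u_i\le w_{j,u_j}$, and so
$$\sum_iu_i\le u_j+w_{j,u_j}\le\min\{(2+\epsilon)d,B\}\le(1+\epsilon)b_d.$$
Multiplying by $1+\epsilon$ proves the load bound. ∎

**Proof of Lemma 2.** Let $\|\cdot\|$ denote the root mean square norm. We claim that, if at most $d$ actions remain at $s$, then for all $n$,
$$\|\mathrm{Value}(s,n)-V(s)\|\le C16^d2^{-n}.\tag{4}$$
This holds at terminal states and for $n=0$. For the induction step, put $e=C16^{d-1}$ and fix an action $x$.

The means of the $A_{x,j}$ telescope to $\mathbb E\,\mathrm{Value}(s',n)$. This is within $e2^{-n}$ of $\mathbb EV(s')$.

The two calls in a difference use the same state $s'$. So the difference has norm at most $e2^{-j}+e2^{-(j-1)}=3e2^{-j}$. The standard deviation of $A_{x,j}$ is therefore at most
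$$3e2^{-j}4^{-(n-j)}=3e2^{-n}2^{-(n-j)}.$$
These bounds sum to at most $6e2^{-n}$. Adding the bias and the error of the loss estimate gives
$$\|\hat Q_x-Q(s,x)\|\le8e2^{-n}.$$
The error of the minimum is at most the sum of the two errors, and clipping cannot increase it. This proves (4).

Let $N(d,n)$ bound the number of calls. We have
$$N(d,n)\le1+2\sum_{j=1}^n16^{n-j}\big(N(d-1,j)+N(d-1,j-1)\big).$$
If $N(d-1,j)\le8^{d-1}32^j$ for all $j$, the right side is at most $1+5\cdot8^{d-1}32^n$. Hence $N(d,n)\le8^d32^n$ by induction. For the stated $n$, this is $2^{O(D)}(C/\eta)^5$.

Finally, the chosen action $\hat x$ satisfies
$$\mathbb E[Q(s,\hat x)]-V(s)\le\sum_x\|\hat Q_x-Q(s,x)\|\le\eta/D.$$
The expected excess loss of the whole run is the expected sum of these differences over at most $D$ decisions. ∎

**Proof of Lemma 3.** Fix an option and write $\Delta_k=g(\Phi(i,k))-g(\Phi(i,k-1))\ge0$. We define a decision process with states $(l,j,h)$. Here $h$ lists the first $a_l$ nodes and $a_j$ is the current label. The process starts at $(0,0,\emptyset)$ and ends when $l=L$ or $j=L$. It has two actions.

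- *Walk* gives block $l$ the label $a_j$, reveals its nodes and increases $l$. Its loss is the price of this block,
$$\sum_{a_l<k\le a_{l+1}}\ \sum_{d\ge\max(k,\,a_j+1)}\mu_d.$$
- *Raise* increases $j$. Its loss is the conditional expectation, given $h$, of the sum of $\Delta_k$ over all $k>a_l$ with $B-a_{j+1}<k\le B-a_j$.

The second loss is the expected gain of the future steps that the raise makes invalid. It can be estimated using (1).

Strategies for this process correspond to coarse plans. Each invalid step is charged by exactly one raise. So the expected total loss equals
$$\mathbb Eg(\Phi(i,B))-\mathbb E\Big[g(Y_i)-\sum_d\mu_d\ell_i(d)\Big].$$

The depth is at most $2L$. From any state, never raising costs at most $MB^2$, so $0\le V\le MB^2$. This holds even if the conditional gains are very large on rare histories. Lemma 2 now gives a plan within $\eta/2$ of the best plan for this option, in time $2^{O(L)}\mathrm{poly}(M,1/\eta)$.

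To choose the option, estimate $\mathbb Eg(\Phi(i,B))-V(0,0,\emptyset)$ for each option with root mean square error $\eta/(2|\mathcal O_i|)$, and take the largest estimate. This loses at most another $\eta/2$ in expectation. ∎

**Proof of Lemma 4.** Let $\beta_d=(1+\epsilon)^2b_d$, $M=(m+1)/\epsilon$ and $G^\ast=\sum_i\mathbb Eg(Y_i^\ast)$. In iteration $t\in[J]$, apply Lemma 3 to every layer with prices $\mu^t\in[0,M]^B$ and error $\eta/(2m)$. Let $G^t$ and $\ell^t$ be the total expected gain and load vector of these plans. Comparing with the plans of Lemma 1 gives
$$G^t\ge G^\ast+\langle\mu^t,\ell^t-\beta\rangle-\eta/2.\tag{5}$$

Estimate each entry of $\ell^t$ within $\eta/(4MB)$ by simulating the plans. Total loads lie in $[0,mB]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta$.

Update $\mu^t$ by projected online gradient ascent, using the estimates of $\ell^t-\beta$ as gradients. On a convex set of diameter $R$, with gradients of norm at most $G$, this method has average regret $O(RG/\sqrt J)$ on every sequence (Zinkevich, 2003). Choose a polynomial $J$ that makes this at most $\eta/4$.

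Let $\bar G$ and $\bar\ell$ be the averages over the iterations. Averaging (5) yields
$$\bar G\ge G^\ast+\langle\mu,\bar\ell-\beta\rangle-\eta\qquad\text{for all }\mu\in[0,M]^B.$$
Taking $\mu=0$ gives $\bar G\ge G^\ast-\eta$. Next take $\mu_d=M$ and all other prices zero. Since $\bar G\le m$, we get $\bar\ell(d)\le\beta_d+\epsilon\le\theta b_d$.

Each layer now uses its plan from a uniformly random iteration. These plans have total gain $\bar G$ and loads $\bar\ell$. ∎

## C Proofs of Offline Optimization for Overlapping MuLaNE

### C.1 Arbitrary layer constraints

**Proof of Lemma 5.** We build the plans in $J=\lceil4m^2/\eta\rceil$ stages. Stage $t$ produces a plan $\pi_i^t$, with outcome $Y_i^t$, for each layer. After stage $t$, layer $i$ independently uses each of $\pi_i^1,\dots,\pi_i^t$ with probability $q/J$ and is otherwise idle. Let $Z_t$ be the union of the resulting outcomes, and let $F_t=\mathbb Ef(Z_t)$.

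In stage $t$, put $g(S)=\mathbb Ef(S\mid Z_{t-1})$. Draw $H$ independent copies of $Z_{t-1}$, and let $\hat g$ be the corresponding gain function. For a fixed set $S$, we have $0\le f(S\mid Z)\le f(S)$, so $\mathbb E|\hat g(S)-g(S)|\le f(S)/\sqrt H$. Hence
$$\delta=\sum_{i,o,k}\mathbb E_X\big|\hat g(\Phi(i,k))-g(\Phi(i,k))\big|$$
has mean at most $B\sum_i|\mathcal O_i|/\sqrt H$. By Markov's inequality, a polynomial $H$ ensures that $\delta\le\eta/4$ in all stages with probability at least $1-\eta/2$.

Every outcome is a prefix of a sequence. So replacing $g$ by $\hat g$ changes the total expected gain of any family of plans by at most $\delta$.

Obtain the plans $\pi_i^t$ from Lemma 4, with gain function $\hat g$ and error parameter $\eta/(4J)$. All stages succeed with probability at least $1-\eta$. In that case the final mixture is $q$-light, and Lemma 1 gives
$$\sum_i\mathbb Eg(Y_i^t)\ge\mathrm{OPT}-F_{t-1}-3\eta/4.$$

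Now pass from the mixture of stage $t-1$ to that of stage $t$, one layer at a time. Changing layer $i$ moves probability $q/J$ from being idle to $\pi_i^t$. This adds $(q/J)\,\mathbb Ef(Y_i^t\mid Z')$, where $Z'$ is the union of the other layers' current outcomes.

Independently of $Y_i^t$, we can couple $Z'$ with $Z_{t-1}$ so that $Z'\subseteq Z_{t-1}$ except with probability $m/J$. By submodularity, $\mathbb Ef(Y_i^t\mid Z')\ge\mathbb Eg(Y_i^t)-m/J$. Summing over layers gives
$$F_t-F_{t-1}\ge\frac qJ(\mathrm{OPT}-\eta-F_{t-1}).$$
Since $(1-q/J)^J\le e^{-q}$, we obtain $F_J\ge(1-e^{-q})\mathrm{OPT}-\eta$.

Each plan stores its sampled sets and its prices. Running it therefore never calls a plan from an earlier stage, and the running times of the stages add. ∎

**Proof of Lemma 6.** For the analysis, run every plan to its end on its full sequence, with the same coins as in SLF. This defines all labels, loads and outcomes, and they are independent across layers.

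Consider a valid step $(i,k)$ with $k\le c_i$ and label $w$. We claim that SLF takes this step if
$$\sum_{j\ne i}\ell_j(w+1)\le w.\tag{6}$$
If another layer $j$ had more than $w$ steps of label at most $w$, then $\ell_j(w+1)$ would equal $w+1$, contradicting (6). So the left side of (6) counts all steps of other layers with label at most $w$.

Until step $(i,k)$ is taken, layer $i$ is live and its next label is at most $w$. Thus SLF takes only steps of label at most $w$ during that period. It reaches $(i,k)$ by time $k+w\le B$, which proves the claim.

Assign to each valid step the gain
$$\gamma_{i,k}=f\big(\{X_{i,k}\}\ \big|\ Y_1\cup\dots\cup Y_{i-1}\cup\Phi(i,k-1)\big).$$
These gains sum to $f(\bigcup_iY_i)$ and vanish for $k>c_i$. By submodularity, SLF earns at least the sum of the gains of the steps it takes.

Condition on the sequence and the coins of layer $i$, and write $\gamma=\gamma_{i,k}$. For $j\ne i$, let $\gamma^{-j}$ be the same gain with $Y_j$ replaced by $\emptyset$. Then $\gamma\le\gamma^{-j}$, with equality when layer $j$ is idle. Also, $\gamma^{-j}$ is independent of layer $j$. Hence $\mathbb E\gamma\ge(1-q)\mathbb E\gamma^{-j}$, and
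$$\begin{aligned}
\mathbb E\big[\gamma\,\mathbb 1\{(6)\text{ fails}\}\big]
&\le\frac1{w+1}\sum_{j\ne i}\mathbb E[\gamma^{-j}]\ \mathbb E[\ell_j(w+1)]\\
&\le\frac{\mathbb E\gamma}{1-q}\cdot\frac{q\theta b_{w+1}}{w+1}
\le\frac{2\theta q}{1-q}\,\mathbb E\gamma.
\end{aligned}$$
Remove the conditioning and sum over all steps to get the first bound.

On a non-overlapping instance $\gamma^{-j}=\gamma$, so the factor $1/(1-q)$ is not needed. ∎

**Proof of Theorem 1.** For the stated parameters,
$$(1-e^{-q})\Big(1-\frac{2\theta q}{1-q}\Big)>0.1535\cdot0.5975>0.091.$$
Apply Lemma 5 with parameter $\eta/2$, and then Lemma 6. Since $\mathrm{OPT}\le1$, the failure probability in Lemma 5 costs at most $\eta/2$. SLF respects all constraints whether or not that failure occurs. ∎

### C.2 Small layer constraints

**Proof of Theorem 2.** The sequential policy is feasible because $c_i\le\epsilon B$. We show that it earns at least $(1-\epsilon)F$ on any $q$-light plans with $q=(1-2\epsilon)/\theta$.

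Let $\tau_i\le\ell_i(B)$ be the number of valid steps $k\le c_i$ of layer $i$. These variables are independent. Their sum has mean at most $(1-2\epsilon)B$ and variance at most $\sum_ic_i\mathbb E\tau_i\le\epsilon^3B^2$. By Chebyshev's inequality, some layer is skipped with probability at most $\epsilon$.

The event that layer $i$ is the first one skipped depends only on earlier layers. On this event, the lost reward is at most $f(Y_i\cup\dots\cup Y_m)$. This quantity is independent of the event and has mean at most $F$. So the total expected loss is at most $\epsilon F$.

Since $q\ge1-5\epsilon$ and $1-e^{-q}\ge q(1-1/e)$, Lemma 5 gives the stated ratio.

For hardness, we use the theorem of Feige (1998) that maximum $k$-coverage is NP-hard to approximate within any constant above $1-1/e$. We may assume $k\ge\epsilon^{-3}$, since smaller $k$ can be handled by enumeration.

Let the universe have $n$ elements and put $p=kn+1$. For each set, create a deterministic directed path. It has $p$ private zero-weight nodes, followed by the unit-weight elements of the set, and it ends in a self-loop. Let $c_i=p+n$ and $B=k(p+n)$, so that $c_i\le\epsilon^3B$.

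Any $k$ paths can be completed. Since $(k+1)p>B$, at most $k$ paths can reach an element. The exploration problem is therefore exactly the coverage problem. ∎

### C.3 Fixed starting distributions

**Proof of Theorem 3.** Call one iteration of Algorithm 3 a *run*.

*Choosing a run.* Fix the current history. In the simulator model let $U=1$. For known networks, let $U$ be the largest conditional expected gain of running one layer to its end. In both cases $\nu\le U$. Also $\mathbb EU\le1$ at the start of any given run, because for known networks $\sum_i\mathbb Ef(\Phi(i,B))\le1$. If $U=0$, take any available step.

Let $\xi$ be a small parameter. For each unexhausted layer $i$ and each multiple $\lambda\in[0,U]$ of $\xi U$, let $v_{i,\lambda}$ be the maximum of $\mathbb E[\text{gain}-\lambda\tau]$. The maximum is over rules $\tau\ge1$ that stop only at checkpoints, counted from the current position, or when the layer is exhausted.

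After the forced first step, this is a process of depth at most $L$. Continuing costs $\lambda$ per step, and stopping costs the expected remaining gain. Its optimal losses lie in $[0,BU]$. After dividing by $U$, Lemma 2 gives rules within $\xi U$ of optimal. With Chebyshev's inequality, it also gives estimates of all $v_{i,\lambda}$ that are within $\xi U$ with probability at least $1-\xi$.

Among the pairs with estimate at least $-\xi U$, choose one with the largest $\lambda$. If there is none, take any available step.

By (2), rounding a stopping time up to a checkpoint lengthens it by a factor of at most $1+\epsilon$. So for every $\lambda\le\nu/(1+\epsilon)$, some layer has $v_{i,\lambda}\ge0$. If the estimates are accurate, the chosen pair therefore has
$$\lambda\ge\frac\nu{1+\epsilon}-\xi U,\qquad\mathbb E[\text{gain}-\lambda\tau]\ge-3\xi U.$$
Inaccurate estimates cost at most $\xi BU$ in expectation. Hence
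$$\mathbb E\Big[\text{gain}-\frac{\nu\tau}{1+\epsilon}\ \Big|\ \text{history}\Big]\ge-(2B+3)\xi U.\tag{7}$$
Set $\xi=\eta/(B(2B+3))$.

*Bounding the reward.* Let $\nu(t)$ be the index at the start of the run that contains step $t$, or $0$ if there is no such step. Put $A_t=\sum_{s\le t}\mathbb E\nu(s)$. Summing (7) over the at most $B$ runs shows that the algorithm earns at least $A_K/(1+\epsilon)-\eta$.

We claim that, for $0\le t<K$,
$$\mathrm{OPT}\le A_t+B\,\mathbb E\nu(t+1).\tag{8}$$
Let $\tau_i^\ast$ be the number of steps that an optimal policy takes in layer $i$ on the same sequences. Consider the following experiment. Follow Algorithm 3, but if it is about to take step $t+1$, extend every layer $i$ to depth at least $\tau_i^\ast$ instead, and stop. This adds at most $B$ steps. The experiment visits every node visited by the optimal policy. This is also true if all layers are exhausted earlier.

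Count the extension as part of the run it interrupts, and condition on the history at the start of a run. Given all coins and the other layers' sequences, the number of new steps in layer $i$ during this run is a stopping time for layer $i$. By (3) and subadditivity, the expected gain of the run is at most $\nu$ times its expected number of steps. Summing over runs proves (8).

Inequality (8) says that $A_{t+1}-A_t\ge(\mathrm{OPT}-A_t)/B$. Hence $A_K\ge(1-e^{-K/B})\mathrm{OPT}$.

Finally, the last run starts after at most $K-1$ steps and has length at most $\max_ic_i$. ∎

## D Proof of Offline Optimization for Non-overlapping MuLaNE

**Proof of Theorem 4.** Apply Lemma 4 with $g=f$ and parameter $\eta/2$. By Lemma 1 with $Z=\emptyset$, the plans have total gain at least $\mathrm{OPT}-\eta/2$, except with probability $\eta/2$.

Keep each plan independently with probability $q$, and otherwise leave its layer idle. The resulting plans are $q$-light. By additivity, their value is at least $q(\mathrm{OPT}-\eta/2)$.

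For the first claim, take $q=1/(4\theta)$. Lemma 6 gives the ratio $1/(8\theta)\ge1/8-\epsilon$.

For the second claim, take $q=(1-2\epsilon)/\theta$. By the proof of Theorem 2, the sequential policy achieves the ratio $(1-\epsilon)q\ge1-6\epsilon$. ∎

## E Analysis of Online Learning

**Proof of Theorem 5.** The successive draws from each $P_s$ are independent. Apply Hoeffding's inequality to each subset of $\mathcal V$. After $j$ draws, the total variation distance between $\hat P_s$ and $P_s$ exceeds $\sqrt{\Lambda/j}$ with probability at most $2^{|\mathcal V|}e^{-2\Lambda}$.

Take a union bound over $s\in\mathcal S$ and $j\le BT$. With probability at least $1-1/T$, this distance is at most $\rho_s$ for every $s$ in every round. Rounds in which this fails contribute at most $B$ to the total expected regret.

Fix a round in which the bounds hold, and fix a policy $\pi$. Write $\hat{\mathbb E}$ for expectation in the empirical model, $E$ for the set of steps taken, and $\bar r(\pi)=\hat{\mathbb E}\bar f(E)$.

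Run $\pi$ in both models with the same coins, coupling each draw optimally. Call a step a *failure* if the two draws differ or if it leaves a state with $T_s=0$. Until the first failure, a step from $s$ fails with probability at most $\rho_s$. If no failure occurs, the two runs agree and visit only nodes of known weight.

Let $p$ be the probability of a failure. Split according to whether the running sum of the radii, including the first failed step, is at most $1$. Each case has probability at most $\hat{\mathbb E}\min\{1,\rho(E)\}$. Real rewards are at most $B$, so
$$r(\pi)\le\hat{\mathbb E}\hat f(E)+Bp\le\bar r(\pi).\tag{9}$$

We also have $p\le\mathbb E\rho(E)$, with the expectation taken in the real model. Since $\bar f\le3B$ and $\hat f$ never exceeds the real reward,
$$\bar r(\pi)\le\mathbb E\bar f(E)+3Bp\le r(\pi)+5B\,\mathbb E\rho(E).\tag{10}$$

Apply (9) to an optimal policy, then Theorem 1, and then (10) to $\pi_t$. Writing $E_t$ for the steps of round $t$, we get
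$$\mathrm{OPT}/11-r(\pi_t)\le3B/T+5B\,\mathbb E\rho(E_t).$$

It remains to sum the radii. The $j$-th step ever taken from $s$ occurs in a round with $T_s\ge j-B$. Its radius is at most $1$, and it is at most $\sqrt{2\Lambda/j}$ if $j>2B$. There are at most $BT$ steps in total, so the Cauchy–Schwarz inequality gives
$$\sum_t\rho(E_t)\le2B|\mathcal S|+3\sqrt{\Lambda|\mathcal S|BT}.$$
Therefore
$$Reg_{1/11}(T)\le4B+10B^2|\mathcal S|+15\sqrt{\Lambda|\mathcal S|B^3T},$$
which implies the stated bound. ∎
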